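\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\avg}{avg}

\title{Robust Learning of Bounded-Degree Bayesian Networks Is\\ Cryptographically Hard When Edge Directions Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider fully observed binary Bayesian networks of constant degree whose conditional probabilities are bounded away from $0$ and $1$. They can be learned in polynomial time from adversarially corrupted samples if the graph is known. They can also be learned in polynomial time from clean samples, as factor graphs, if the graph is unknown. Assuming the hardness of learning with errors and the existence of indistinguishability obfuscation, we show that these two results cannot be combined. In dimension $d$, with a $d^{-\gamma}$ fraction of the samples corrupted for a small constant $\gamma>0$, no polynomial-time algorithm reaches total variation error $1/5$. This holds even if it is told the graph up to edge directions and may output any sampler or any unnormalized density. The main step is unconditional: one efficiently decodable channel maps every network of fan-in two to a distribution that is close to a balanced network on a fixed skeleton of degree five.
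\end{abstract}

\section{Introduction}

An algorithm that fits a Bayesian network to data must usually cope with two difficulties. The graph is not supplied, and some of the samples do not come from the model. Suppose that the network has constant degree and that its conditional probabilities stay away from $0$ and $1$. Then each difficulty can be handled separately.

Abbeel, Koller and Ng~\cite{AKN06} learn such a distribution in polynomial time from clean samples, without knowing the graph. Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} learn it in polynomial time from corrupted samples, with error independent of the dimension, when the graph is given. The latter paper leaves the case of an unknown graph as its first open problem.

\begin{question}\label{q}
Is there a polynomial-time algorithm with dimension-independent error for these networks when the samples are corrupted and the graph is also unknown?
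\end{question}

Under cryptographic assumptions, we answer no. The lower bound allows the type of hypothesis used in~\cite{AKN06}, and it is proved for networks that satisfy the assumptions of both papers. Hence removing either difficulty makes the problem easy.

\subsection{Formal Setting and Our Results}

We use the adversary of~\cite{DKK16,CDKS18}.

\begin{definition}[$\eps$-Corrupted Samples]
The learner requests $N$ independent samples from $P$. An adversary who sees $P$ and all the samples may overwrite up to $\eps N$ of them. The learner receives the resulting list, which is called $\eps$-corrupted.
\end{definition}

\paragraph{Bayesian Networks.}
A Bayesian network on a directed acyclic graph $G$ with $d$ binary nodes is a distribution $P(z)=\prod_i P(z_i\mid z_{\mathrm{Parents}(i)})$. It is \emph{$c$-balanced} if every factor lies in $[c,1-c]$. Its \emph{fan-in} is the largest number of parents of a node. Its \emph{skeleton} is $G$ with the directions erased, and its \emph{degree} is the maximum degree of the skeleton. A table is allowed to ignore some of its parents.

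\begin{definition}[Hypotheses]
A \emph{sampler} for $Q$ is a circuit that maps random bits to a draw from $Q$. A \emph{weight function} for $Q$ is a circuit computing a function $W\ge0$ with $Q(z)=W(z)/\sum_{z'}W(z')$.
\end{definition}

A Bayesian network on any graph, with or without hidden nodes, gives a sampler. A factor graph, or a circuit evaluating a density, gives a weight function. In these terms the two positive results are as follows.

\begin{fact}\label{fact:easy}
Fix constants $c>0$ and $\Delta$, and let $P$ be a $c$-balanced network of degree at most $\Delta$. Each of the following can be done in time $\poly(d/\eps)$ with success probability $9/10$.
\begin{enumerate}
\item[(i)] \cite{CDKS18} Given $G$ and $\eps$-corrupted samples, for $\eps$ below a constant, find a Bayesian network $Q$ with $\dtv(P,Q)=O(\eps\sqrt{\log(1/\eps)})$.
\item[(ii)] \cite{AKN06} Given only clean samples, find a factor graph $Q$ with $\dtv(P,Q)\le\eps$.
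\end{enumerate}
\end{fact}

Part (i) applies because every parental configuration has probability at least $c^\Delta$.

\paragraph{Our Results.}
We need the following assumption. Indistinguishability is against polynomial-size circuits.

\begin{assumption}\label{ass}
(a) \emph{Learning with errors (LWE)~\cite{Reg05}.} Let $q=q(k)\ge k^2$ be any polynomially bounded power of two, and let $n=k^3$. Let $A\in\Z_q^{k\times n}$ and $s\in\Z_q^k$ be uniform, and let $e$ have independent discrete Gaussian entries of width $2\sqrt k$. Then $(A,A^Ts+e)$ is indistinguishable from uniform.

(b) \emph{Indistinguishability obfuscation.} There is a randomized polynomial-time map on circuits that preserves the function computed, and whose outputs on any two equivalent circuits of equal size are indistinguishable.
\end{assumption}

Part (b) follows from subexponential versions of well-studied assumptions~\cite{JLS21}.

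\begin{theorem}[Main]\label{thm:main}
Suppose Assumption~\ref{ass} holds. For every $c\in(0,1/2)$ there are constants $\Delta$ and $\gamma>0$ such that no polynomial-time algorithm does the following for all $c$-balanced networks $P$ of degree at most $\Delta$ on $d$ nodes. Given the skeleton and $d^{-\gamma}$-corrupted samples, it outputs, with probability at least $9/10$, a sampler or a weight function for a distribution $Q$ with $\dtv(P,Q)\le1/5$.

For a sufficiently small absolute constant $c>0$, one can take $\Delta=5$.
\end{theorem}

In particular, no polynomial-time algorithm of this kind has an error bound that depends only on $\eps$ and tends to zero with $\eps$. The obstacle is computational, since hypothesis selection over a cover of all such networks achieves error $O(\eps)$ from polynomially many samples.

Our main technical contribution needs no assumption. It shows that bounded degree and balance stop restricting a network once a small error in total variation is allowed.

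\begin{theorem}[Universal Embedding]\label{thm:embed}
For every $c\in(0,1/2)$ there is a constant $\Delta$ with the following property. Given $m$ and $\delta\in(0,1)$, one can construct in time $\poly(m/\delta)$ an undirected graph $\mathcal G$ with $d$ nodes and degree at most $\Delta$, a channel $K$ from $\{0,1\}^m$ to $\{0,1\}^d$, and a decoder, such that:
\begin{enumerate}
\item[(i)] Sampling from $K(\cdot\mid\sigma)$, evaluating $K(z\mid\sigma)$ and decoding take polynomial time.\footnote{Real numbers are computed to polynomially many bits. We ignore the resulting exponentially small errors.}
\item[(ii)] For every $\sigma$, the decoder recovers $\sigma$ from $z\sim K(\cdot\mid\sigma)$ with probability at least $1-\delta$.
\item[(iii)] For every Bayesian network $U$ on $\{0,1\}^m$ of fan-in two, the output distribution $K(U)$ is within total variation distance $\delta$ of a $c$-balanced network with skeleton $\mathcal G$.
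\end{enumerate}
For a sufficiently small absolute constant $c>0$, one can take $\Delta=5$.
\end{theorem}

Neither $K$ nor $\mathcal G$ depends on the graph, the order or the tables of $U$. The network $U$ may have deterministic nodes and unbounded fan-out.

\paragraph{Related Work.}
Efficient robust estimation in high dimensions began with~\cite{DKK16,LRV16}. Cheng and Lin~\cite{CL21} gave a nearly-linear time algorithm for known graphs. Statistical query lower bounds for product distributions and high-temperature Ising models~\cite{DKS22} show that logarithmic factors in $1/\eps$ must be lost. Rohatgi et al.~\cite{RBH25} prove cryptographic limits on the approximation ratio for misspecified autoregressive linear models.

Finding a Bayesian network with few parameters is NP-hard~\cite{CHM04}, even when one is promised to exist~\cite{BCGM24}. Those results restrict the hypothesis. For a known chordal skeleton and bounded fan-in, there is an efficient learner in KL divergence~\cite{BGJ24}. Representation-independent hardness of distribution learning goes back to Kearns et al.~\cite{KMR94}. Risteski and Vuong~\cite{RV26} use signatures, as did~\cite{DDS12}, to show that learning to sample from bounded-width Ising models is hard. In their setting the samples are clean and the parameters can be learned. Here corruption makes even an unnormalized density hard to find.

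\subsection{Overview of Techniques}

We first build networks of fan-in two whose entropy is hidden from an efficient observer. These networks are mostly deterministic, so they must be made balanced. The usual tool is von Neumann's fault-tolerant simulation~\cite{vN56}. It does not suffice, because it must know the direction of every gate, and the noise reveals that direction. The reduction has to produce samples without knowing any directions.

We therefore need a way to pass information between two parts of a network that leaves almost no record of its direction. Take a tree that averages its leaves toward the root and a tree that broadcasts its root toward the leaves. Join corresponding nodes by weak edges, which we call \emph{rungs}. Reversing all the rungs changes the log-likelihood by a sum that telescopes to first order. What survives is a tilt of the broadcast tree, proportional to the mean input of the averaging tree. So the tilt can be produced in two almost identical ways: locally by the rungs, or directly by a simulator.

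We store each bit as the sign of the tilt of many broadcast trees. The channel knows the bit and tilts the trees directly. The Bayesian network has no node containing the bit. It generates the trees one at a time, and tilts each by the posterior mean of the bit given the earlier trees. The two processes differ by an inverse polynomial amount in total variation, which the adversary can erase.

Several ingredients are borrowed. Restoration by majority is from~\cite{vN56}, and the survival of a signal in a broadcast tree is classical (see~\cite{EKPS00}). The fan-in-two networks use lossy and injective modes~\cite{PW08}, gadget decoding~\cite{MP12}, punctured programs~\cite{SW14} and oblivious sampling of LWE instances~\cite{WW21}. The idea of a transcript that can be explained by any local witness comes from zero-knowledge proofs such as~\cite{GOS06}.

\paragraph{Organization.}
Section~\ref{sec:prelim} states two lemmas about trees. Section~\ref{sec:hard} proves Theorem~\ref{thm:main} and gives both constructions. Section~\ref{sec:concl} lists open problems. The remaining proofs are in the appendices.

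\section{Technical Preliminaries}\label{sec:prelim}

Here and in Section~\ref{sec:embed}, nodes take values $\pm1$, so a table is specified by a conditional mean.

Fix $D\ge2$ and $\rho\in(0,1)$, and put $\omega=\log_D(1/\rho)$. Consider the complete $D$-ary tree with $n$ leaves, drawn with its root on top. In a \emph{broadcast tree}, each non-root node has conditional mean $\rho$ times the node above it. In an \emph{averaging tree}, each internal node has conditional mean $\rho$ times the average of the $D$ nodes below it. Crossing either tree multiplies a mean by $n^{-\omega}$.

Let $\mu$ be the law of a broadcast tree $y$ with a uniform root, and let $\bar y$ be the average of its leaves. Let $\nu_u$ be the law of an averaging tree $x$ whose leaves are fixed to $u\in\{\pm1\}^n$. Define the innovations
\[
\xi_v=y_v-\rho\,y_{\mathrm{above}(v)},\qquad \xi_{\mathrm{root}}=y_{\mathrm{root}},\qquad
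\chi_v=x_v-\frac\rho D\sum_{v':\,\mathrm{above}(v')=v}x_{v'},
\]
the last for internal $v$. Fix $0<\eta\le1/8$ and put $\eta_v=\eta D^{-\mathrm{depth}(v)}$.

\begin{definition}[Forward and Backward Rungs]
For $u\in\{\pm1\}^n$ and $|\theta|\le1$, let
\begin{align*}
\mathsf F_u(x,y)&=\nu_u(x)\,\mu(y)\prod_{v}(1+\eta_vx_v\xi_v),\\
\mathsf B_u(x\mid y)&=\nu_u(x)\prod_{v\ \mathrm{internal}}(1+\eta_vy_v\chi_v),
&\mu_\theta(y)&=\mu(y)(1+\eta\theta\bar y).
\end{align*}
\end{definition}

An innovation has conditional mean zero, so multiplying the table of a node by its factor gives another valid table. Thus $\mathsf F_u$ is a Bayesian network that generates $x$ and then $y$, with rungs $x_v\to y_v$. Likewise $\mathsf B_u$ generates $x$ given $y$, with rungs $y_v\to x_v$. To sample $\mu_\theta$, draw $y\sim\mu$ and negate it with probability $(1-\eta\theta\bar y)/2$.

The following lemma is the key step. It says that forward rungs imitate a direct tilt followed by backward rungs.

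\begin{lemma}[Reversal]\label{lem:rev}
Let $b\le n$ be a power of $D$. Divide the leaves into \emph{blocks} $I$, the leaf sets of the subtrees with $b$ leaves, and let $\bar u_I$ be the average of $u$ on $I$. Then
\[
\KL\big(\mu_\theta(y)\mathsf B_u(x\mid y)\,\big\|\,\mathsf F_u(x,y)\big)
=O(\eta^2)\Big(\avg_I(\bar u_I-\theta)^2+\frac bn+\eta^2\Big).
\]
\end{lemma}

We also need to turn a weak signal into a strong one of known size. Let $h\ge3$ be odd and $\rho_0\in(0,1)$. In a \emph{majority tree}, each internal node has conditional mean $\rho_0$ times the majority of the $h$ nodes below it. Let $\varphi(p)$ be the mean of such a node when its inputs are independent with mean $p$. Note that $\varphi'(0)=\Theta(\rho_0\sqrt h)$.

\begin{lemma}\label{lem:maj}
If $\varphi'(0)>1$, there are $\varphi_*\in(0,1)$ and an integer $C_0$ such that, for all large $t$, some majority tree with at most $t^{C_0}$ leaves has the following property. If its leaves are independent with means at least $t^{-6}$, its root has mean $\varphi_*\pm1/t$. The symmetric statement holds for negative means.
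\end{lemma}

\section{Hardness of Robust Learning}\label{sec:hard}

\subsection{Main Technical Proposition and Proof of Theorem~\ref{thm:main}}

We apply Theorem~\ref{thm:embed} to the following instances. Let $k$ be the security parameter, and let $H$ be the power of two in $[k,2k)$.

\begin{proposition}[Hidden Entropy]\label{prop:hard}
Under Assumption~\ref{ass}, there is a constant $C$ such that for every polynomial $N=N(k)$ there are a polynomially bounded $B\ge k^3$ and two ensembles of instances, called \emph{tight} and \emph{loose}. An instance consists of a public description and a distribution $U$ on $\{0,1\}^{m}$, where $m=k^C$. Properties (i)--(iii) hold with probability $1-o(1)$ over the instance.
\begin{enumerate}
\item[(i)] $U$ is within total variation distance $k^{-2}$ of a network of fan-in two.
\item[(ii)] $U$ is an equal mixture of a point $\sigma_0$ and the uniform distribution $U_1$ on a set not containing $\sigma_0$. This set has size $\mathcal N$ in the tight case and $H\mathcal N$ in the loose case. Both $\sigma_0$ and $\mathcal N$ are efficiently computable from the description.
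\item[(iii)] Given the description, an efficient procedure either rejects a string or gives it one of $BH$ labels. In the tight case at most $B$ labels are used over all strings. In the loose case the label of a draw from $U_1$ is uniform on all $BH$ labels.
\item[(iv)] Given the description and $N+1$ draws from $U_1$, polynomial-size circuits distinguish the ensembles with advantage $o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Apply Theorem~\ref{thm:embed} with $m=k^C$ and $\delta=k^{-2}$. Then $d\le k^{1/\gamma}$ for a constant $\gamma>0$ that does not depend on the learner. Suppose a learner exists, and let $N$ bound its sample size in dimension $d$. We contradict property (iv).

Use $N$ draws from $U_1$, together with $\sigma_0$, to produce $N$ draws from $U$. Pass them through $K$ and run the learner on the results, with skeleton $\mathcal G$. The distribution $R=K(U)$ is within $2k^{-2}$ of a $c$-balanced network $P$ with this skeleton. Couple each sample optimally with a sample from $P$. By Markov's inequality, more than $N/k$ pairs differ with probability at most $2/k$. Since $1/k\le d^{-\gamma}$, the learner's input is within $2/k$ in total variation of the output of a legal adversary. So with probability $9/10-o(1)$ its hypothesis satisfies $\dtv(Q,R)\le1/5+o(1)$. Assume this happens.

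\emph{Weight functions.} Let $\sigma_1$ be the unused draw from $U_1$. For $i\in\{0,1\}$, draw $z_i\sim K(\cdot\mid\sigma_i)$ and compute $w_i=W(z_i)/K(z_i\mid\sigma_i)$. Answer ``loose'' exactly when $w_0>\sqrt H\,\mathcal Nw_1$.

To analyze this, let $\Lambda=H^{1/5}$, and draw $\sigma\sim U$ and $z\sim K(\cdot\mid\sigma)$. Call the pair \emph{typical} if
\[
\Lambda^{-1}\le\frac{Q(z)}{R(z)}\le\Lambda
\qquad\text{and}\qquad
\Pr[\sigma\mid z]=\frac{U(\sigma)K(z\mid\sigma)}{R(z)}\ge\frac12 .
\]
The first two inequalities fail with probabilities at most $\dtv(Q,R)/(1-\Lambda^{-1})$ and $\Lambda^{-1}$. The third fails with probability at most $3\delta$. Indeed, the decoder errs with probability at most $\delta$, so its output has posterior probability below $1/2$ with probability at most $2\delta$. Hence a pair is atypical with probability at most $1/5+o(1)$.

Each half of $U$ has mass $1/2$, so both $(\sigma_0,z_0)$ and $(\sigma_1,z_1)$ are typical with probability at least $3/5-o(1)$. In that event $w_0/w_1$ is within a factor $2\Lambda^2<\sqrt H$ of $U(\sigma_0)/U(\sigma_1)$. By (ii), the answer is correct.

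\emph{Samplers.} Draw $B^2$ strings from $Q$, decode them, and answer ``loose'' exactly when more than $B$ distinct labels appear. By (iii), this is correct in the tight case. In the loose case each label has mass at least $1/(2BH)$ under $U$. The decoded distribution is within $1/5+o(1)$ of $U$, so it gives mass at least $1/(20BH)$ to at least half of the labels. With probability $1-o(1)$ all of these appear.

In both ensembles we answer correctly with probability at least $\frac9{10}\cdot\frac35-o(1)=0.54-o(1)$. This contradicts (iv).
\end{proof}

\subsection{The Channel {\tt Embed}}\label{sec:embed}

\paragraph{Setup.}
Choose $\rho_0$ and $h$ with $\varphi'(0)>1$, and take $\varphi_*$ and $C_0$ from Lemma~\ref{lem:maj}. Then choose $\rho$ and a power of two $D$ with $\omega\le1/(10(C_0+24))$. For a given $c$, take a rational $\rho=\rho_0\in(0,1/2-c]$, then $h$ large, then $D$ large. For degree five, take $h=3$, $\rho_0=3/4$, $D=2$ and $\rho$ close to $1$. Constants in $O(\cdot)$ may depend on these choices.

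A \emph{rule} consists of at most two parents and a table $g:\{\pm1\}^2\to[-1,1]$ of conditional means, which ignores the arguments of missing parents. For each $i\in[m]$, list all rules with parents in $[m]\setminus\{i\}$ whose entries are multiples of $1/\lceil m/\delta\rceil$. There are $L=\poly(m/\delta)$ of them, indexed by $\Z_L$.

A \emph{cell} is a pair $a=(i,l)\in[m]\times\Z_L$, and its value is $\sigma_a=\sigma_i$. It has two rules, whose parents are cells. One copies the cell $(i,l-1)$. The other is the $l$-th listed rule for $i$, with each parent $i'$ replaced by $(i',0)$.

Let $t$ be the least power of $D$ above $C_1mL/\delta^2$, for a large constant $C_1$, and set
\[
\eta=t^{-2},\quad b=t^2,\quad J=t^5,\quad n=t^6,\quad M=t^{C_0+13},\quad \lambda=\rho_0\varphi_*^3/4 .
\]
The choice of $\omega$ gives $(JnM)^{-\omega}\ge t^{-1/10}$ and $n^{-\omega}\ge t^{-1/40}$.

On input $\sigma$, the channel $K$ performs the following steps and outputs every node that they create.
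\begin{enumerate}
\item For each cell $a$ and $j\in[J]$, draw a tree $y^{a,j}\sim\mu_{\lambda\sigma_a}$ with $n$ leaves. Write $S_{a,j}=\sum_{j'\le j}\bar y^{a,j'}$.
\item Make each leaf of these trees the root of a new broadcast tree with $M$ leaves. These are its \emph{copies}, numbered $1,\dots,M$.
\item For each cell $a$, each $j\in[J]$ and each of the two rules of $a$, build an \emph{input vector} $u\in\{\pm1\}^n$ from the copies, as described below.
\item For each such $u$, draw a tree $x\sim\mathsf B_u(\cdot\mid y^{a,j})$.
\end{enumerate}
Only Step 1 reads $\sigma$. The decoder estimates $\sigma_i$ by $\sgn S_{(i,0),J}$.

Let $S^{\ell}_{a,j}$ be the sum $S_{a,j}$ with every leaf replaced by its $\ell$-th copy. Call the outcome of Steps 1 and 2 \emph{good} if, for all $a,j,\ell$,
\[
\sigma_aS_{a,J}\ge1\qquad\text{and}\qquad|M^{\omega}S^{\ell}_{a,j}-S_{a,j}|\le1/2 .
\]

\begin{lemma}\label{lem:good}
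For every $\sigma$, the outcome is good with probability at least $1-e^{-\sqrt t}$.
\end{lemma}

\paragraph{Comparators.}
Let $0\le j\le J$ and $|\tau|\le J+1$, and put $\kappa=(JnM)^{-\omega}/J$. A \emph{probe} for $(a,j,\tau)$ owns an index $\ell\in[M]$ used by no other probe. It contains an averaging tree with $Jn$ leaves. These are the $\ell$-th copies of the leaves of $y^{a,1},\dots,y^{a,j}$, padded with new uniform nodes. If $r$ is the root of this tree, the output of the probe is a node with conditional mean $\rho_0(r-\kappa\tau)/3$.

A \emph{comparator} for $(a,j,\tau)$ is the root of the majority tree of Lemma~\ref{lem:maj}, with a new probe at each leaf.

\begin{lemma}\label{lem:comp}
Conditioned on a good outcome, all comparators are independent. A comparator for $(a,j,\tau)$ has mean $\varphi_*\sgn(S_{a,j}-\tau)\pm1/t$ whenever $|S_{a,j}-\tau|\ge1$.
\end{lemma}

\paragraph{Input Vectors.}
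Fix $a$, $j$ and a rule of $a$ with parents $a_1,a_2$ and table $g$. For $\alpha\in\{\pm1\}^2$, let
\[
F_\alpha(S)=\tanh\big(\artanh g(\alpha)+\eta\lambda S\big),
\]
which is the constant $g(\alpha)$ if $g(\alpha)=\pm1$. Divide $[-1,1]$ into $b/4$ equal intervals and call their midpoints \emph{levels}. For a level $p$, let $\tau_{\alpha,p}$ be $F_\alpha^{-1}(p)$, clipped to $[-J-1,J+1]$. If $F_\alpha\equiv\pm1$, let $\tau_{\alpha,p}=\mp(J+1)$.

Each block of $u$ has one node for each pair $(\alpha,p)$. This node receives new comparators: $T_0$ for $(a,j-1,\tau_{\alpha,p})$, and $T_i$ for $(a_i,J,0)$, $i=1,2$. If the parent $a_i$ is missing, we put $T_i=0$. The node has conditional mean
\begin{equation}\label{eq:u}
\frac{\rho_0}4(\varphi_*+\alpha_1T_1)(\varphi_*+\alpha_2T_2)\,T_0 .
\end{equation}
In total there are at most $6mLJn\,t^{C_0}\le M$ probes, so the indices suffice.

\begin{lemma}\label{lem:input}
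For every $\sigma$ and every block $I$ of this input vector,
\[
\E\Big[\big(\bar u_I-\lambda F_{(\sigma_{a_1},\sigma_{a_2})}(S_{a,j-1})\big)^2\Big]=O(t^{-2}).
\]
\end{lemma}

\paragraph{The Skeleton.}
The graph $\mathcal G$ contains the edges of all the trees and probes, the edges from comparators to input nodes, and all rungs $\{x_v,y_v\}$, including those at the leaves. A node of $y^{a,j}$ has at most $D+1$ tree neighbors and two rungs. An input node has at most three comparators, one tree neighbor and one rung. Each copy is read by at most one probe. So the degree is at most $\Delta=\max(D+3,h+1)$, which is $5$ for $D=2$ and $h=3$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:embed}}]
The construction has size $t^{O(1)}$, and $K(z\mid\sigma)$ is an explicit product. This gives (i), and Lemma~\ref{lem:good} gives (ii).

For (iii), round the conditional means of $U$ to the grid. This moves $U$ by at most $\delta/2$, so it suffices to reach distance $\delta/2$ for a network whose rule at each $i$ is a listed rule, say number $l_i$. Take the variables in a topological order, and order the cells of $i$ as $(i,l_i),(i,l_i+1),\dots,(i,l_i-1)$. At $(i,l_i)$ call the listed rule \emph{active}. At the other cells call the copy rule active. Under $U$, the active rule of $a$ gives the conditional mean of $\sigma_a$ given the values $\sigma_{<a}$ of the earlier cells.

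\emph{The network $P$.} For each cell $a$ in order, and for $j=1,\dots,J$, generate:
\begin{enumerate}
\item[(a)] the input vector $u$ for $a$, $j$ and the active rule, with its comparators, as in Step 3;
\item[(b)] the corresponding pair $(x,y^{a,j})$ from $\mathsf F_u$;
\item[(c)] the copies of the leaves of $y^{a,j}$, as in Step 2.
\end{enumerate}
Finally, perform Steps 3 and 4 for all inactive rules.

Stage (a) reads only copies that already exist, so $P$ is a Bayesian network. Its skeleton is $\mathcal G$, where each inactive leaf rung points to the input node and is ignored by its table. Every table entry is at least $\frac12(1-\max(\rho,\rho_0))(1-2\eta)$. For large $t$ this is at least $c$ under the first choice of parameters, and a positive absolute constant under the second.

\emph{The distance.} Let $R=K(U)$, and expand $\KL(R\|P)$ by the chain rule in the order above. In the generative process of $R$, no stage is preceded by one of its descendants. So stages (a) and (c) and the final stage have the same conditional laws under $R$ and $P$, and they contribute nothing.

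Consider stage (b). By convexity of KL divergence, its contribution can only grow if we also condition $R$ on $\sigma_{<a}$. Given $\sigma_{<a}$, the earlier stages depend on $\sigma_a$ only through $y^{a,1},\dots,y^{a,j-1}$. Let $g$ be the active table and $\alpha$ the values of its parents. By Bayes' rule, the conditional mean of $\sigma_a$ is
\[
\theta=\tanh\Big(\artanh g(\alpha)+\sum_{j'<j}\artanh(\eta\lambda\bar y^{a,j'})\Big).
\]
Since $\mu_{\lambda\sigma_a}$ is affine in $\sigma_a$, the conditional law of the pair is exactly $\mu_{\lambda\theta}(y)\mathsf B_u(x\mid y)$.

We have $|\artanh w-w|\le|w|^3$ for $|w|\le1/2$, so $|\theta-F_\alpha(S_{a,j-1})|\le J\eta^3=1/t$. By Lemmas~\ref{lem:rev} and~\ref{lem:input}, the stage contributes $O(\eta^2t^{-2})$ in expectation. Summing over the $mLJ$ stages gives
\[
\KL(R\|P)=O(mLJ\eta^2t^{-2})=O(mL/t).
\]
For large $C_1$, Pinsker's inequality gives $\dtv(R,P)\le\delta/2$.
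\end{proof}

\subsection{Networks with Hidden Entropy}\label{sec:crypto}

We now construct the instances of Proposition~\ref{prop:hard}. The notation is independent of Section~\ref{sec:embed}.

Let $B$ be the least power of two above $k^{C'}N^2$, for a large constant $C'$. Put $q=B^3=2^\kappa$ and $n=k^3$. For large $k$ we have $\kappa\le k$. Every bound written $\poly(k)$ below is therefore a fixed polynomial, independent of $N$ and $C'$.

\paragraph{Schedules.}
Fix a list of Boolean circuits of fan-in two, each reading specified coordinates of a string. A \emph{schedule} assigns the coordinates in a fixed order. Each coordinate is either a fair coin or an output of a listed circuit whose inputs are already assigned. The list will be public, but the schedule will not.

A \emph{target} in $\Z_q^{k'}$ is a standard basis vector times $2^l$, with $0\le l<\kappa$. Call $A\in\Z_q^{k'\times n}$ \emph{rich} if every target equals $Aw$ for some $w\in\{0,1\}^n$. These vectors $w$ allow one to solve LWE instances for $A$. The next lemma stores them in the choice of schedule.

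\begin{lemma}\label{lem:dec}
From $A\in\Z_q^{k'\times n}$ with $k'\le k+1$, one can compute in time $\poly(k)$ an integer $\nu_A$, a list of circuits and a randomized circuit $\Gamma_A$ such that the following hold whenever $y=A^Ts+e$ with $\|e\|_\infty\le2B$.
\begin{enumerate}
\item[(a)] $\Gamma_A(y,s)$ is uniform on a set of size $2^{\nu_A}$. A schedule generates it from $(y,s)$.
\item[(b)] If $A$ is rich, then $y$ determines $s$, and a schedule generates $(s,\Gamma_A(y,s))$ from $y$ alone, up to total variation distance $\poly(k)/B$.
\end{enumerate}
Both schedules depend only on $A$.
\end{lemma}

\paragraph{The Two Ensembles.}
Let $A\in\Z_q^{k\times n}$ be uniform. In the tight case let $b\in\Z_q^n$ be uniform. In the loose case let $b=A^Ts^*+e^*$ be an LWE sample. Let $A'$ be $A$ with the extra row $b^T$.

We use a puncturable pseudorandom function, which exists under LWE (see~\cite{SW14}). For any chosen input, it has a punctured key that evaluates the function everywhere else and leaves the value at that input pseudorandom. Let it map an integer $r\in[0,B)$ to an integer triple $(s_r,\zeta_r,e_r)\in\Z_q^k\times[0,H)\times[0,B)^n$. Let $\Pi$ be an obfuscation of the circuit
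\[
r\longmapsto A^Ts_r+\zeta_rb+e_r ,
\]
padded to the size of the punctured circuits in Appendix~\ref{app:crypto}. The public description is $(A,b,\Pi)$.

To draw a string $X$, first choose $r$ uniformly. In the tight case put $(s,\zeta)=(s_r,\zeta_r)$. In the loose case choose $\zeta\in[0,H)$ uniformly and put $s=s_r+(\zeta_r-\zeta)s^*$. The residual $e=\Pi(r)-A^Ts-\zeta b$ is then $e_r$ or $e_r+(\zeta_r-\zeta)e^*$, respectively. Set
\[
X=\Big(r,\ \zeta,\ s,\ \Gamma_A\big(\Pi(r)-\zeta b,\,s\big),\ \Gamma_{A'}\big(\Pi(r),\,(s,\zeta)\big)\Big).
\]
Take the two lists from Lemma~\ref{lem:dec}. In the first, replace the input $y$ by a circuit for $\Pi(r)-\zeta b$. In the second, replace it by a circuit for $\Pi(r)$. Multiply all outputs by a new fair bit $\beta$.

A draw from $U$ consists of $\beta$, the string $\beta X$, and the values of all gates of all listed circuits on $(\beta,\beta X)$, padded with zeros to length $k^C$. The point $\sigma_0$ is the outcome for $\beta=0$. The label of a string is $(r,\zeta)$ if $\beta=1$ and its residual has $\|e\|_\infty\le2B$. Other strings are rejected. Appendix~\ref{app:crypto} verifies properties (i)--(iv).

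\section{Conclusions and Future Directions}\label{sec:concl}

Under Assumption~\ref{ass}, the answer to Question~\ref{q} is negative, and the edge directions are the information that an efficient robust learner lacks. Without any assumption, balanced networks of degree five can encode every network of fan-in two, up to an inverse polynomial error.

Several questions are left open here. Our adversary replaces samples, and we do not treat adversaries that only add them. We do not know whether the bound for weight functions can be proved without obfuscation. Our exponent $\gamma$ is small, and it would be interesting to locate the corruption rate at which hardness begins. Finally, Fact~\ref{fact:easy}(ii) produces a weight function, and our results do not decide whether a sampler for the same class can be learned from clean data.

\begin{thebibliography}{BCGM24}
\bibitem[AKN06]{AKN06} P.~Abbeel, D.~Koller, A.~Y.~Ng. Learning factor graphs in polynomial time and sample complexity. \emph{JMLR} 7, 2006.
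\bibitem[BCGM24]{BCGM24} A.~Bhattacharyya, D.~Choo, S.~Gayen, D.~Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.
\bibitem[BGJ+24]{BGJ24} A.~Bhattacharyya, S.~Gayen, P.~George John, S.~Sen, N.~V.~Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.
\bibitem[CDKS18]{CDKS18} Y.~Cheng, I.~Diakonikolas, D.~M.~Kane, A.~Stewart. Robust learning of fixed-structure Bayesian networks. \emph{NeurIPS}, 2018. arXiv:1606.07384.
\bibitem[CHM04]{CHM04} D.~M.~Chickering, D.~Heckerman, C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{JMLR} 5, 2004.
\bibitem[CL21]{CL21} Y.~Cheng, H.~Lin. Robust learning of fixed-structure Bayesian networks in nearly-linear time. arXiv:2105.05555.
\bibitem[DDS12]{DDS12} A.~De, I.~Diakonikolas, R.~A.~Servedio. Inverse problems in approximate uniform generation. arXiv:1211.1722.
\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~M.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
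\bibitem[DKS22]{DKS22} I.~Diakonikolas, D.~M.~Kane, Y.~Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. arXiv:2206.04589.
\bibitem[EKPS00]{EKPS00} W.~Evans, C.~Kenyon, Y.~Peres, L.~J.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem[GOS06]{GOS06} J.~Groth, R.~Ostrovsky, A.~Sahai. Perfect non-interactive zero knowledge for NP. \emph{EUROCRYPT}, 2006.
\bibitem[JLS21]{JLS21} A.~Jain, H.~Lin, A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021.
\bibitem[KMR+94]{KMR94} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, L.~Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
\bibitem[LRV16]{LRV16} K.~A.~Lai, A.~B.~Rao, S.~Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.
\bibitem[MP12]{MP12} D.~Micciancio, C.~Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. \emph{EUROCRYPT}, 2012.
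\bibitem[PW08]{PW08} C.~Peikert, B.~Waters. Lossy trapdoor functions and their applications. \emph{STOC}, 2008.
\bibitem[RBH+25]{RBH25} D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, D.~J.~Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
\bibitem[Reg05]{Reg05} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{STOC}, 2005.
\bibitem[RV26]{RV26} A.~Risteski, T.-D.~Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.
\bibitem[SW14]{SW14} A.~Sahai, B.~Waters. How to use indistinguishability obfuscation: deniable encryption, and more. \emph{STOC}, 2014.
\bibitem[vN56]{vN56} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. \emph{Automata Studies}, 1956.
\bibitem[WW21]{WW21} H.~Wee, D.~Wichs. Candidate obfuscation via oblivious LWE sampling. \emph{EUROCRYPT}, 2021.
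\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Each node directly below $v$ has weight $\eta_v/D$. Collecting the terms that contain $y_v$ gives
\begin{equation}\label{eq:tel}
\sum_v\eta_vx_v\xi_v=\sum_{v\ \mathrm{internal}}\eta_vy_v\chi_v+\frac\eta n\sum_{v\ \mathrm{leaf}}u_vy_v .
\end{equation}
Let $\mathcal L=\ln(\mu_\theta\mathsf B_u/\mathsf F_u)$ and $Y=\frac1n\sum_{v\ \mathrm{leaf}}(u_v-\theta)y_v$. We have $|\xi_v|,|\chi_v|\le2$ and $\sum_v\eta_v^2\le2\eta^2$. Since $|\ln(1+w)-w|\le w^2$ for $|w|\le1/2$, identity~\eqref{eq:tel} gives
\[
|\mathcal L+\eta Y|\le17\eta^2 .
\]
In particular $|\mathcal L|\le1$. Under $\mu_\theta\mathsf B_u$ we have $\E e^{-\mathcal L}=1$, and the marginal of $y$ is at most $2\mu$. The divergence is therefore
\[
\E[\mathcal L+e^{-\mathcal L}-1]\le\E[\mathcal L^2]\le4\eta^2\,\E_\mu[Y^2]+O(\eta^4).
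\]
Expand $\E_\mu[Y^2]$ over pairs of leaves. Pairs in the same block contribute at most $4b/n$. For leaves in different blocks, $\E_\mu[y_vy_{v'}]$ lies in $[0,1]$ and depends only on the two blocks. These pairs contribute at most $(\avg_I|\bar u_I-\theta|)^2\le\avg_I(\bar u_I-\theta)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
We have $\varphi'(p)=\varphi'(0)(1-p^2)^{(h-1)/2}$, so $\varphi$ is increasing and strictly concave on $[0,1]$. As $\varphi(0)=0$, $\varphi'(0)>1$ and $\varphi(1)<1$, it has a unique fixed point $\varphi_*\in(0,1)$.

On $(0,\varphi_*/2]$, the ratio $\varphi(p)/p$ is at least a constant greater than $1$. The interval $[\varphi_*/2,1]$ is invariant. On it, the distance to $\varphi_*$ is multiplied by at most the slope of the chord from $\varphi_*/2$ to $\varphi_*$, which is less than $1$. So $O(\log t)$ iterations map $[t^{-6},1]$ to within $1/t$ of $\varphi_*$. Take a tree of this depth. Majority is monotone, so the mean of the root lies between the iterates of $t^{-6}$ and of $1$.
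\end{proof}

\section{Omitted Proofs from Section~\ref{sec:hard}}

\subsection{The Channel}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Conditioning on the root shows that $\E_\mu[\bar y^2]\ge n^{-2\omega}\ge t^{-1/20}$. Thus $\sigma_aS_{a,J}$ is a sum of $J$ independent terms in $[-1,1]$, with mean $J\eta\lambda\E_\mu[\bar y^2]\ge\lambda t^{2.95}$. By Hoeffding's inequality, it is below $1$ with probability $\exp(-\Omega(t^{0.9}))$.

Given Step 1, $S^\ell_{a,j}$ is a sum of at most $Jn$ independent terms in $[-1/n,1/n]$, with mean $M^{-\omega}S_{a,j}$. It deviates by more than $M^{-\omega}/2$ with probability at most
\[
2\exp\big(-nM^{-2\omega}/(8J)\big)\le2\exp(-t^{0.8}/8).
\]
A union bound over $t^{O(1)}$ events completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Given the copies, different probes and majority trees use disjoint sets of new nodes, which gives independence. The root $r$ of a probe has mean $(Jn)^{-\omega}S^\ell_{a,j}/J=\kappa(S_{a,j}\pm1/2)$. If $|S_{a,j}-\tau|\ge1$, the mean of the probe's output has the sign of $S_{a,j}-\tau$ and magnitude at least $\rho_0\kappa/6\ge t^{-6}$. Now apply Lemma~\ref{lem:maj}.
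\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:input}]
Outcomes that are not good contribute $O(e^{-\sqrt t})$. Condition on a good outcome, and write $S=S_{a,j-1}$ and $\alpha^*=(\sigma_{a_1},\sigma_{a_2})$. The nodes of the block are independent, so $\bar u_I$ has variance at most $1/b=t^{-2}$. It remains to compute its mean.

Fix $\alpha$. Since $|S|\le J$, clipping does not change $\sgn(S-\tau_{\alpha,p})$, and a clipped threshold is at distance at least $1$ from $S$. Since $F_\alpha$ is $\eta$-Lipschitz, only an $O(\eta+1/b)$ fraction of the levels have $|S-\tau_{\alpha,p}|<1$. By Lemma~\ref{lem:comp},
\[
\avg_p\E[T_0]=\varphi_*\avg_p\sgn(F_\alpha(S)-p)\pm O(1/t)=\varphi_*F_\alpha(S)\pm O(1/t).
\]
For a parent that is present, $\E[\varphi_*+\alpha_iT_i]=2\varphi_*\mathbf 1[\alpha_i=\alpha^*_i]\pm1/t$. For a missing parent the factor is $\varphi_*$ for both values of $\alpha_i$. This has the same sum over $\alpha_i$, and $F_\alpha$ does not depend on that coordinate. The three comparators in~\eqref{eq:u} are independent, so averaging over the four values of $\alpha$ gives
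\[
\E[\bar u_I]=\tfrac14\cdot\tfrac{\rho_0}4\cdot4\varphi_*^3F_{\alpha^*}(S)\pm O(1/t)=\lambda F_{\alpha^*}(S)\pm O(1/t).\qedhere
\]
\end{proof}

\subsection{Networks with Hidden Entropy}\label{app:crypto}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
The output of $\Gamma_A$ has one independent part for each target $t$.

\emph{Local equations.} We write $Aw=t$ using binary addition. For a row $(a_1,\dots,a_n)$ of $A$ with right-hand side $t'$, introduce Boolean unknowns $p_{i,l}$ for the bits of the partial sums and $g_{i,l}$ for the carries. For $i\in[n]$ and $0\le l<\kappa$, impose
\[
p_{i-1,l}+a_i^{(l)}w_i+g_{i,l}-p_{i,l}-2g_{i,l+1}=0,\qquad p_{0,l}=0,\qquad g_{i,0}=0,\qquad p_{n,l}=t'^{(l)},
\]
where $(l)$ denotes the $l$-th bit. All rows together give an integer system $Ex=f$ in $\poly(k)$ unknowns $x$, of which the first $n$ are $w$. Each equation involves at most five unknowns and has a Boolean solution on its own. The whole system has a Boolean solution if $Aw=t$ does.

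Sum the adder equations of a row with weights $2^l$, and cancel the boundary terms using the other equations. Modulo $q$, this leaves $\sum_ia_iw_i=t'$. So we can compute a matrix $V$ with $VE=[A\mid0]$ and $Vf=t$ modulo $q$. Put $\pi=V^Ts$, and pad $y$ and $e$ with zeros. Then
\[
y=E^T\pi+e\qquad\text{and}\qquad\langle\pi,f\rangle=\langle s,t\rangle\pmod q.
\]

\emph{The output.} For each pair $(i,j)$ with $E_{ji}\ne0$, draw a mask $\mu^0_{ij}\in\Z_q$ uniformly and put $\mu^1_{ij}=\mu^0_{ij}+E_{ji}\pi_j$. For each unknown $i$, draw an integer $\mu^0_i\in[0,B^2)$ uniformly and put $\mu^1_i=(\mu^0_i+e_i)\bmod B^2$. Output all the masks, together with the elements of $\Z_q$
\[
\phi_i=-\mu^0_i-\sum_j\mu^0_{ij},\qquad\psi_j=\pi_jf_j+\sum_i\mu^0_{ij}.
\]
The output contains all its random bits, so it is uniform on $2^{\nu_A}$ strings, where $\nu_A$ counts those bits.

For every Boolean solution $x$ of equation $j$ alone,
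\begin{equation}\label{eq:psi}
\psi_j=\sum_i\mu^{x_i}_{ij}.
\end{equation}
With probability $1-\poly(k)/B$, no sum $\mu_i^0+e_i$ leaves $[0,B^2)$. In that event, for both values of $x_i$,
\begin{equation}\label{eq:phi}
\phi_i=x_iy_i-\mu^{x_i}_i-\sum_j\mu^{x_i}_{ij}.
\end{equation}
For $x_i=0$ this identity always holds. Finally,
\[
\sum_i\phi_i+\sum_j\psi_j=\langle s,t\rangle-\sum_i\mu^0_i ,
\]
and the last sum is at most $\poly(k)B^2<q/4$. So the $\phi$'s and $\psi$'s give $2^l$ times each coordinate of $s$, modulo $q$, with error below $q/4$. Taking $l=\kappa-1,\dots,0$ in turn recovers the bits of that coordinate, lowest first.

\emph{The list.} We list this decoding circuit and the circuits for the right-hand sides of~\eqref{eq:psi} and~\eqref{eq:phi}, for every local choice. We also list circuits that compute either mask of a pair from the other mask and $(y,s)$.

\emph{The schedules.} For (a), toss the masks with superscript $0$ and compute their partners. Then use~\eqref{eq:phi} with $x_i=0$ and~\eqref{eq:psi} with any local solutions.

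For (b), fix a Boolean solution $x$ of the whole system for each target. Toss the masks with superscript $x_i$, apply~\eqref{eq:psi} and~\eqref{eq:phi}, decode $s$, and then compute the remaining masks. In $\Gamma_A(y,s)$, the masks with superscript $x_i$ are also independent and uniform, so we may couple them with the tossed ones. The two outputs then agree unless some $\mu^0_i+e_i$ leaves its range.

For uniqueness, suppose $A^Ts+e=A^Ts'+e'$ with $s\ne s'$ and both errors at most $2B$. Some target $t=Aw$ has $\langle s-s',t\rangle=q/2$. But this inner product equals $\langle e'-e,w\rangle$ modulo $q$, whose absolute value is at most $4Bn<q/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
For a uniform matrix with at most $k+1$ rows, the images of the vectors $w\in\{0,1\}^n$ with $w_n=1$ are uniform and pairwise independent. By Chebyshev's inequality, they miss a given target with probability at most $q^{k+1}/2^{n-1}$. So with probability $1-o(1)$, $A'$ is rich in the tight case and $A$ is rich in the loose case. We may also assume $\|e^*\|_\infty\le k$. Then every sampled residual has $\|e\|_\infty\le B+Hk\le2B$.

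(i) In the tight case, toss $r$, use schedule (b) for $A'$ to obtain $(s,\zeta)$ and $\Gamma_{A'}$, and then use schedule (a) for $A$. In the loose case, toss $r$ and $\zeta$, use schedule (b) for $A$, and then use schedule (a) for $A'$. Either way we generate $X$ up to distance $\poly(k)/B\le k^{-2}$.

This schedule gives a network of fan-in two. The bit $\beta$ comes first. A tossed coordinate has parent $\beta$, and it is a fair coin if $\beta=1$ and zero otherwise. A computed coordinate copies an output gate. The gates of a circuit are generated when it is first used, and those of unused circuits come last. In this network and in $U$, the gate values are the same function of $(\beta,\beta X)$. So the two distributions are within $k^{-2}$.

(ii) By Lemma~\ref{lem:dec}(a), this holds with $\mathcal N=B\,2^{\nu_A+\nu_{A'}}$.

(iii) In the tight case, uniqueness for $A'$ allows at most one accepted $\zeta$ for each $r$. In the loose case, $(r,\zeta)$ is uniform and is never rejected.

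(iv) A draw from $U_1$ can be generated efficiently from the description and $(r,\zeta,s)$, so it suffices to consider these triples. Start from the tight ensemble and replace $b$ by an LWE sample, still drawing the triples by the tight procedure. That procedure uses neither $s^*$ nor $e^*$, so the change is undetectable by Assumption~\ref{ass}(a).

Draw the $N+1$ values of $r$ in advance. They are distinct except with probability $O(N^2/B)$, and we condition on this. Now switch the triples to the loose procedure one at a time. Let $r$ belong to the triple being switched. In both adjacent hybrids, make two changes.

First, obfuscate the circuit that contains the key punctured at $r$ and has its output at $r$ hardwired. It computes the same function, so this is undetectable by Assumption~\ref{ass}(b). Second, replace $(s_r,\zeta_r,e_r)$ by a uniform triple. This is undetectable because all the other triples can be computed from the punctured key.

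In both modified hybrids the hardwired output equals $A^Ts+\zeta b+e$, where $(s,\zeta,e)$ belongs to the triple being switched. It therefore suffices to compare the laws of $(s,\zeta,e)$, given the randomness unrelated to this triple. Under the tight procedure it is uniform on $\Z_q^k\times[0,H)\times[0,B)^n$. Under the loose procedure $\zeta$ is uniform. Given $\zeta$ and $\zeta_r$, the vector $s$ is uniform, and $e$ is independent and uniform on the box shifted by at most $Hk$ in each coordinate. These laws are within $nHk/B$ of each other.

The last hybrid is the loose ensemble. The total advantage is $O((N^2+NnHk)/B)$ plus a negligible term, which is $o(1)$.
\end{proof}

\end{document}
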